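\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title[Histograms on arbitrary partitions]{Selecting among histograms on arbitrary partitions for the intensity of a random measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the intensity $s$ of a random measure $N$ with respect to an observed measure $M$ by a histogram whose partition is chosen from the data. Baraud and Birg\'e proved an oracle inequality for a Hellinger-type loss when the common refinement of any two candidate partitions $m,m'$ has $O(|m|+|m'|)$ cells. We remove this condition, using their deviation inequality for a single histogram, now required for each fixed partition. If $M$ is deterministic, or more generally if $s\cdot M$ concentrates around its mean, the penalty remains linear in $|m|$. This covers the five problems they consider. For a general $M$, a term $|m|\log|m|$ is sufficient, and we prove that it is necessary. In particular, we build a counting process and two histogram models with $D$ cells such that each model can be estimated with risk at most $D$, while the minimax risk over their union is of order $D\log D$.
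\end{abstract}
\maketitle

\section{Introduction}
This paper deals with the choice of the partition of a histogram when the candidate partitions need not fit together in any way. We work in the framework of Baraud and Birg\'e (2009), hereafter BB. Two random measures $N$ and $M$ are observed on a set $\X$, and one estimates the function $s$ for which $N$ and $s\cdot M$ have the same mean. We have three situations in mind.

\smallskip\noindent{\bf Problem 1: Deterministic exposure.}
The measure $M$ is deterministic, and $N$ is the empirical measure of a sample, a Poisson process, or a vector of independent nonnegative variables.

\smallskip\noindent{\bf Problem 2: Independent life histories.}
The measure $N$ counts the events experienced by independent individuals, at most $k$ each, and $M$ records the time they spend at risk. Then $s$ may be a hazard rate under right censoring, or the intensity of the transition of a Markov process to an absorbing state. These two examples and the three above are the five problems of BB.

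\smallskip\noindent{\bf Problem 3: One counting process with predictable exposure.}
This is Aalen's multiplicative model without replication. The exposure may depend on the past in an arbitrary way, as in a sequentially designed experiment.

\smallskip
Let $\M$ be a countable family of finite partitions, with weights $\Delta_m\ge0$ such that
\begin{equation}\label{kraft}
\sum_{m\in\M}e^{-\Delta_m}\le\Sigma\qquad\mbox{for some }\Sigma\in[1,+\infty).
\end{equation}
The main result of BB, their Theorem~6, bounds the risk of a selected histogram by the best trade-off between a bias term and a penalty of order $|m|+\Delta_m$, plus a term of order $\Sigma^2$. It has two assumptions. The first, called {\bf H'}, is a deviation inequality for the histogram built on the common refinement $m\vee m'$ of two candidates. The second is

\smallskip\noindent
{\bf H}: {\it for some $\delta\ge1$, $|m\vee m'|\le\delta(|m|+|m'|)$ whenever $m,m'\in\M$.}

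\smallskip\noindent
This holds for nested partitions and for partitions of the line into intervals, but it is restrictive otherwise. A square cut into $D$ horizontal strips and into $D$ vertical strips already forces $\delta\ge D/2$. Families of anisotropic grids, of Voronoi tessellations or of trees with free splitting directions have the same defect.

Our main result, Theorem~\ref{main}, removes {\bf H} and determines the cost of doing so. We ask for the deviation inequality on each fixed partition, and obtain the following for every family $\M$.
\begin{itemize}
\item If $s\cdot M$ concentrates around its mean, which is the case in Problems~1 and~2, a penalty of order $|m|+\Delta_m$ is still enough.
\item For an arbitrary $M$, a penalty of order $|m|\log(2|m|)+\Delta_m$ is enough.
\end{itemize}
In both cases the remainder is of order $\log\Sigma$ instead of $\Sigma^2$. The logarithm in the second case cannot be avoided by any estimator, even when $\M$ has two elements and $s$ is constant on the cells of one of them (Theorem~\ref{lowabs}). It is already needed in Problem~3 (Theorem~\ref{lowcp}). If the deviation inequality is only known on the partitions $m\vee m'$, the risk can be of order $|m|^2$, so some extension of {\bf H'} is necessary.

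Let us compare this with earlier work. For deterministic $M$, Baraud (2011, Section~4) assumes the deviation inequality on all partitions, as we do, but keeps a condition on $|m\vee m'|$. Arbitrary families can be handled in Problem~1 by other means, which rest on sample splitting or on exponential bounds for robust tests between the points of a net; see Birg\'e (2006, 2007), Baraud (2011) and the $\rho$-estimators of Baraud, Birg\'e and Sart (2017). We therefore claim no new rate for that problem. For random $M$, Sart (2021) studies hazard rates and transition intensities by $\rho$-estimation, and Sart (2014) studies the transition density of a Markov chain. His models are more general than histograms, but his bounds contain logarithms of the sample size. Ours contain none in Problem~2, and unlike those of BB they do not involve the integral of $s$. Adaptive designs are known to produce logarithmic losses within a single linear model; see Lai and Wei (1982) and Lattimore (2023). In Theorem~\ref{lowcp} neither model suffers such a loss, and only the choice between them does.

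Our method compares two histograms on the level sets of their ratio, rather than on $m\vee m'$. That a coarse quantization of a likelihood ratio retains much of the information is the idea behind the results of Bhatt {\it et al.}\ (2021) and Pensia, Jog and Loh (2022). Compton and Li (2026) used it to adapt the minimum distance estimator of Yatracos (1985) to the Hellinger loss, with logarithmic factors. Here $O(|m|+|m'|)$ level sets suffice, because the distances between $n$ points of a line occupy only $O(n)$ dyadic scales. This fact is familiar from the well-separated pair decompositions of Callahan and Kosaraju (1995). The main difficulty is that the level sets depend on the data, in particular on $M$.

Section~\ref{method} describes the procedure. Sections~\ref{det} and~\ref{count} treat the three problems. Their upper bounds follow from the general theorem of Section~\ref{gen}, and the longer proofs are gathered in Section~\ref{proofs}. Throughout, $C$ is a numerical constant whose value may vary, $|m|$ is the cardinality of $m$, and partitions are finite and measurable. Results of BB are numbered as in the arXiv version.

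\section{Description of the method}\label{method}
\subsection{The statistical framework}
We observe a random measure $N$ and a $\sigma$-finite random measure $M$ on a measurable space $\X$. For $t\ge0$, $t\cdot M$ denotes the measure with density $t$ with respect to $M$. The unknown $s:\X\to[0,+\infty)$ is deterministic and measurable. We set $\nu=s\cdot M$ and assume that
\begin{equation}\label{fond}
\mu(A):=\E[N(A)]=\E[\nu(A)]<+\infty\qquad\mbox{for all measurable }A.
\end{equation}
The loss, and its analogue for finite measures $\alpha,\beta$ and a partition $\pi$, are
\[
H^2(t,t')=\int\big(\sqrt t-\sqrt{t'}\big)^2dM,\qquad
h_\pi^2(\alpha,\beta)=\sum_{A\in\pi}\Big(\sqrt{\alpha(A)}-\sqrt{\beta(A)}\Big)^2.
\]
Both $H$ and $h_\pi$ satisfy the triangle inequality. By the Cauchy--Schwarz inequality, $A\mapsto(\sqrt{\alpha(A)}-\sqrt{\beta(A)})^2$ is subadditive on disjoint sets, so that $h_\pi$ increases under refinement, and $h_\pi(t\cdot M,t'\cdot M)\le H(t,t')$.

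\subsection{Histograms and level partitions}
Let $S_m$ be the set of nonnegative functions which are constant on each cell of $m$, and $H(s,S_m)=\inf_{t\in S_m}H(s,t)$. The histogram $\hat s_m$ equals $N(I)/M(I)$ on $I\in m$ if $0<M(I)<+\infty$, and $0$ otherwise. Define $\bar s_m$ in the same way with $\nu$ in place of $N$. Then
\begin{equation}\label{bias}
H(\hat s_m,\bar s_m)\le h_m(N,\nu),\qquad H^2(s,\bar s_m)\le2H^2(s,S_m).
\end{equation}
The second bound is Lemma~2 of BB. On a cell normalized by $M(I)=1$ it reads $2[\nu(I)-\sqrt{\nu(I)}\int_I\sqrt s\,dM]\le2[\nu(I)-(\int_I\sqrt s\,dM)^2]$, and on a cell with $M(I)\in\{0,+\infty\}$ the value $0$ is optimal.

For the selection step only, we round the histograms. Fix $b>0$. On a cell $I$ where $\hat s_m>0$, set
\[
p_I=\Big\lceil\sqrt{N(I)/b}\,\Big\rceil,\qquad
\check s_m=\exp\big(\lfloor p_I\log\hat s_m\rfloor/p_I\big),
\]
and set $\check s_m=0$ elsewhere. Since $N(I)(1-e^{-1/(2p_I)})^2\le b/4$,
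\begin{equation}\label{round}
H^2(\hat s_m,\check s_m)\le b|m|/4.
\end{equation}

For $x,y\ge0$ let $d(x,y)=|\sqrt x-\sqrt y|/\sqrt{x+y}\in[0,1]$, with $d(0,0)=0$. The {\it level partition} $\pi(t,t')$ of two nonnegative simple functions consists of the nonempty sets among
\[
\{t=t'\}\quad\mbox{and}\quad\big\{\pm(t-t')>0,\ 2^{-k-1}<d^2(t,t')\le2^{-k}\big\},\quad k=0,1,\ldots
\]
It is symmetric in $t$ and $t'$. The next lemma, proved in Section~\ref{Plevel}, says that it is small and yet separates $t$ from $t'$.

\begin{lem}\label{level}
Let $m,m'$ be any two partitions and $n=|m|+|m'|$.

i) If $t\in S_m$ and $t'\in S_{m'}$, then $|\pi(t,t')|\le10n$.

ii) If they are also $M$-integrable, then $H^2(t,t')\le2h^2_{\pi(t,t')}(t\cdot M,t'\cdot M)$.

iii) There are at most $n^{56n}$ partitions $\pi(t,t')$ with $(t,t')\in S_m\times S_{m'}$.
\end{lem}

\subsection{The selection rule}\label{rule}
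Let $\pen:\M\to\R_+$ be a penalty, possibly depending on the data. We set $\pi_{m,m'}=\pi(\check s_m,\check s_{m'})$ and
\[
\gamma(m)=\sup_{m'\in\M}\Big\{h^2_{\pi_{m,m'}}(\check s_m\cdot M,N)-\frac{H^2(\check s_m,\check s_{m'})}{64}-2\pen(m')\Big\}+3\pen(m).
\]
Taking $m'=m$ shows that $\gamma\ge0$. Let $\hat m$ be the first partition, in a fixed enumeration of $\M$, with $\gamma(\hat m)\le\inf_\M\gamma+b$. Our estimator is the unrounded histogram $\tilde s=\hat s_{\hat m}$. The general shape of $\gamma$, a penalized supremum over competitors, is borrowed from Sart (2014).

\subsection{Form of the risk bounds}
In all the cases below we obtain
\begin{equation}\label{risk}
\E\big[H^2(s,\tilde s)\big]\le363\Big\{\E\Big[\inf_{m\in\M}\big(H^2(s,S_m)+\pen(m)\big)\Big]+\kappa b(1+\log\Sigma)\Big\},
\end{equation}
where $\kappa$ is the numerical constant of Theorem~\ref{main}. The value of $\kappa$ given by the proof is large, and we have not tried to reduce it. As in BB, the infimum is inside the expectation. From now on $\M$ is an arbitrary countable family of partitions with weights satisfying (\ref{kraft}).

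\section{When the measure $M$ is deterministic}\label{det}
Theorems~7 and~8 of BB, applied as in their Sections~7.3 to~7.5, show that in the three examples of Problem~1, for every partition $\pi$ and $z\ge0$,
\[
\P\big[h^2_\pi(N,\nu)>b(|\pi|+z)\big]\le e^{-z}.
\]
One may take $b=202/n$ for the empirical measure of an $n$-sample and $b=6$ for a Poisson process. For independent nonnegative variables satisfying the Laplace transform bounds of their Theorem~4, $b$ depends only on the two parameters of these bounds. Since $\nu=\mu$, Theorem~\ref{main} gives (\ref{risk}) with $\pen(m)=\kappa b(|m|+\Delta_m)$. Thus, up to numerical constants, the bounds of Theorems~1, 3 and~4 of BB hold for $\tilde s$ without {\bf H}.

\section{Counting processes}\label{count}
We say that $(N,M)$ is {\it compensated} if there are a filtration and families of random measures $N_t\uparrow N$ and $\nu_t\uparrow\nu$ such that, for each measurable $A$, $t\mapsto N_t(A)$ is a counting process with unit jumps and continuous compensator $t\mapsto\nu_t(A)$. The space $\X$ may include time, marks and covariates.

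\subsection{Upper bounds}
The following result is proved in Section~\ref{Pcp}.

\begin{thm}\label{cp}
i) Let $(N,M)$ be the sum of finitely many independent compensated pairs $(N^j,M^j)$ with the same intensity $s$ and $N^j(\X)\le k$ a.s. Then (\ref{risk}) holds with $b=2200k$ and $\pen(m)=\kappa b(|m|+\Delta_m)$.

ii) There is a numerical constant $\kappa'$ such that, for every compensated pair, (\ref{risk}) holds with $b=8$ and
\[
\pen(m)=\kappa'\big[|m|\log(2|m|)+|m|\log\log\big(16+N(\X)\big)+\Delta_m\big].
\]
\end{thm}

Part i) applies with $k=1$ to both examples of Problem~2, $N_t$ and $\nu_t$ being the restrictions of $N$ and $\nu$ to $[0,t]$. For a censored survival time with exit time $\widetilde T$, $M^j$ is the Lebesgue measure on $[0,\widetilde T]$, and $N^j$ is the Dirac mass at $\widetilde T$ if the failure is observed and $0$ otherwise. The event $\{\widetilde T>t\}$ is an atom of the observed past at time $t$. The variable $(N^j-s\cdot M^j)(A\cap(t,+\infty))$ vanishes outside this atom and is centered by (\ref{fond}), which gives the martingale property. For a Markov process $X$ with transition intensity $s$ from state $1$ to an absorbing state, the compensator is $\int_0^ts(u)\ind_{\{X_{u-}=1\}}du$; see Andersen {\it et al.}\ (1993, Section~II.6).

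For these examples, Theorem~5 of BB requires {\bf H} and $\int s(u)\,du<+\infty$. It also requires $\sum_me^{-\eta\Delta_m}<+\infty$ for the unknown number $\eta=(1+\int s(u)\,du)^{-1}$, on which its remainder depends. All three restrictions have disappeared.

\subsection{Two models can be harder than each of them}
Let $\X=\{1,\ldots,D\}^2$, and let $m_1$ and $m_2$ be its partitions into rows and into columns. The next theorem, proved in Section~\ref{Plowcp}, shows that the term $|m|\log(2|m|)$ in part ii) has the right order.

\begin{thm}\label{lowcp}
For $D\ge4$ there are a known predictable exposure rule $Y_t:\X\to[0,1]$, $0\le t\le D/32$, and sets $\Theta_1\subset S_{m_1}$, $\Theta_2\subset S_{m_2}$ with the following properties. Let $N_t$ be the multivariate counting process with intensity $sY_t$, and $M=\int Y_t\,dt$.

i) If $s\in\Theta_r$, $r=1,2$, then $\nu(\X)\le D^4$ and $\E_s[H^2(s,\hat s_{m_r})]\le D$.

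ii) Every estimator $\hat s$ based on the whole trajectory satisfies
\[
\sup_{s\in\Theta_1\cup\Theta_2}\E_s\big[H^2(s,\hat s)\big]\ge\frac D{48}\log\Big(1+\frac D{32}\Big)-1.
\]
\end{thm}

By Theorem~\ref{cp} ii) and Jensen's inequality, the risk of $\tilde s$ with $\M=\{m_1,m_2\}$ is at most $CD\log D$ on $\Theta_1\cup\Theta_2$. This is therefore the order of the minimax risk as $D\to+\infty$.

\section{The general result}\label{gen}
Let $b>0$ be the number used for rounding, and let $c\ge b$ be a constant or, more generally, an observable random variable. We consider two assumptions, neither of which involves $\M$.

\smallskip\noindent
{\bf A}: {\it for each deterministic partition $\pi$ and $z\ge0$,}
\[
\P\big[h_\pi^2(N,\nu)>c|\pi|+bz\big]\le e^{-z}.
\]
{\bf B}: {\it the same inequality holds with $h^2_\pi(\nu,\mu)$ in place of $h^2_\pi(N,\nu)$.}

\smallskip
Assumption {\bf A} is the inequality {\bf H'} of BB, stated for all partitions. A constant factor in front of $e^{-z}$ can be absorbed into $c$. Assumption {\bf B} is void when $M$ is deterministic.

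\begin{thm}\label{main}
There is a numerical constant $\kappa$ with the following property. Let {\bf A} hold, and let $\M$ be any countable family of partitions with weights satisfying (\ref{kraft}). Assume that either

i) {\bf B} holds and $\pen(m)\ge\kappa(c|m|+b\Delta_m)$ for all $m$, or

ii) $\pen(m)\ge\kappa\big(c|m|+b|m|\log(2|m|)+b\Delta_m\big)$ for all $m$.

\noindent Then, for each $z>0$, with probability at least $1-e^{-z}$,
\[
H^2(s,\tilde s)\le363\Big\{\inf_{m\in\M}\big(H^2(s,S_m)+\pen(m)\big)+\kappa b(z+\log\Sigma)\Big\}.
\]
In particular (\ref{risk}) holds.
\end{thm}

The probabilistic part of the argument is the following proposition, proved in Section~\ref{Pkey}. We write $\ell_m=H^2(s,\check s_m)$ and $\xi=\kappa b(z+\log\Sigma)$.

\begin{prop}\label{key}
Under the assumptions of Theorem~\ref{main} with $\kappa\ge8$ large enough, the following bounds hold with probability at least $1-e^{-z}$, simultaneously for all $m,m'\in\M$:
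\begin{align}
h^2_m(N,\nu)+b|m|&\le(\pen(m)+\xi)/2,\label{key1}\\
h^2_{\pi_{m,m'}}(N,\nu)&\le4\ell_m+\frac{H^2(\check s_m,\check s_{m'})}{128}+\pen(m)+\pen(m')+\xi.\label{key2}
\end{align}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
We work on this event and fix $m\in\M$. Since $h^2_\pi(\check s_m\cdot M,N)\le2\ell_m+2h_\pi^2(N,\nu)$ for every $\pi$, (\ref{key2}) gives
\[
\gamma(m)\le10\ell_m+5\pen(m)+2\xi.
\]
Let $\pi=\pi_{m,\hat m}=\pi_{\hat m,m}$ and $u=H(\check s_m,\check s_{\hat m})$. By Lemma~\ref{level} ii),
\[
u^2/4\le h^2_\pi(\check s_m\cdot M,N)+h^2_\pi(\check s_{\hat m}\cdot M,N).
\]
Hence $\gamma(m)+\gamma(\hat m)\ge7u^2/32+\pen(m)+\pen(\hat m)$. As $\gamma(\hat m)\le\gamma(m)+b$ and $b\le\pen(m)$, we get
\[
7u^2/32+\pen(\hat m)\le20\ell_m+10\pen(m)+4\xi.
\]
By (\ref{round}), $H(\check s_m,\tilde s)\le u+\sqrt{\pen(\hat m)}/2$. The Cauchy--Schwarz inequality and $32/7+1/4\le5$ then yield $H^2(\check s_m,\tilde s)\le100\ell_m+50\pen(m)+20\xi$, so that
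\[
H^2(s,\tilde s)\le11\ell_m+1.1H^2(\check s_m,\tilde s)\le121\ell_m+55\pen(m)+22\xi.
\]
Finally, by (\ref{bias}), (\ref{round}) and (\ref{key1}),
\begin{align*}
\ell_m&\le\Big(\sqrt2H(s,S_m)+h_m(N,\nu)+\sqrt{b|m|}/2\Big)^2\\
&\le3H^2(s,S_m)+4\big(h_m^2(N,\nu)+b|m|\big)\le3H^2(s,S_m)+2(\pen(m)+\xi).
\end{align*}
The deviation bound follows since $m$ is arbitrary, and (\ref{risk}) follows by integration in $z$.
\end{proof}

\noindent{\it Remark.} The procedure also works under the assumptions of BB. Suppose that {\bf H} holds and that {\bf A} is only known for the partitions $m\vee m'$. Since $\pi_{m,m'}$ is coarser than $m\vee m'$, a union bound over $(m,m')$ gives (\ref{key1}) and (\ref{key2}), hence the conclusion of the theorem, for $\pen(m)\ge\kappa(c\delta|m|+b\Delta_m)$.

\smallskip
We now turn to the sharpness of Theorem~\ref{main}, again with the rows $m_1$ and the columns $m_2$ of $\X=\{1,\ldots,D\}^2$. An {\it experiment} is a function $s$ together with a distribution of $(N,M)$ satisfying (\ref{fond}). The next result, proved in Section~\ref{Plowabs}, shows that {\bf B} cannot be dropped from i) and that the order of the penalty in ii) is optimal, even when $b$ and $c$ are fixed numbers.

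\begin{thm}\label{lowabs}
Let $D=2^K$ with $K\ge1$. There is a finite family of experiments, each satisfying {\bf A} with $b=c=16$ and $s\in S_{m_1}\cup S_{m_2}$, such that every estimator has risk at least $DK/700$ in one of them.
\end{thm}

Nor can {\bf A} be restricted to the partitions $m\vee m'$ in the absence of {\bf H}, even for deterministic $M$. Take $s_1(i,j)=1+i/D$ and $s_2(i,j)=1+j/D$. Let $M$ give mass $(\sqrt{s_1}-\sqrt{s_2})^{-2}$ to the off-diagonal points and mass $L$ to the diagonal ones. When $s=s_r$, let $N=[s_r+\epsilon(s_{3-r}-s_r)/2]\cdot M$, where $\epsilon$ is a fair random sign. Each point contributes at most $2$ to $h^2_{m_1\vee m_2}(N,\nu)$, while $h_{m_1}(N,\nu)$ and $h_{m_2}(N,\nu)$ tend to $0$ as $L\to+\infty$. So {\bf H'} holds with numerical constants for large $L$. But the two experiments produce the same data when $\epsilon=1$. One of the two risks of any estimator is therefore at least $H^2(s_1,s_2)/8=D(D-1)/8$.

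\section{Proofs}\label{proofs}
\subsection{Proof of Lemma~\ref{level}}\label{Plevel}
For $x\ne y$ and $u=|\log(x/y)|\in(0,+\infty]$,
\begin{equation}\label{dform}
d^2(x,y)=1-\frac1{\cosh(u/2)},\qquad d(x,y)=\frac{\sqrt2\tanh(u/4)}{\sqrt{1+\tanh^2(u/4)}}.
\end{equation}
Thus $d$ is an increasing concave function of $u$ vanishing at $0$, hence a subadditive one. Let $x_1<\cdots<x_{n'}$, $n'\le n$, be the values taken by $t$ or $t'$, and $g_l=d(x_l,x_{l+1})$. Say that $a=2^{-k/2}$ is occupied if $a/\sqrt2<d(x_i,x_j)\le a$ for some $i<j$. In that case $g_i,\ldots,g_{j-1}$ are at most $a$ and their sum exceeds $a/\sqrt2$. The number of occupied values is therefore at most
\[
\sqrt2\sum_{l<n'}\ \sum_{k:\,2^{-k/2}\ge g_l}2^{k/2}g_l\le\frac{\sqrt2\,(n-1)}{1-2^{-1/2}}\le5(n-1).
\]
Counting the two signs and the set $\{t=t'\}$ proves i).

We have $d^2(x,y)=\varphi(\frac{x-y}{x+y})$ with $\varphi(r)=1-\sqrt{1-r^2}$. On a cell $A\ne\{t=t'\}$, the function $(t-t')/(t+t')$ takes its values in an interval on which $2^{-k-1}<\varphi\le2^{-k}$. If $M(A)>0$, its mean on $A$ with respect to $(t+t')\cdot M$ lies in the same interval. Hence
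\[
\Big(\sqrt{\textstyle\int_At\,dM}-\sqrt{\textstyle\int_At'\,dM}\Big)^2\ge2^{-k-1}\int_A(t+t')\,dM\ge\frac12\int_A\big(\sqrt t-\sqrt{t'}\big)^2dM,
\]
and ii) follows by summation.

For iii), let $\rho=\log(t/t')\in[-\infty,+\infty]$, with $\rho=0$ where $t=t'=0$. This function takes finitely many values, and the cells of $\pi(t,t')$ are preimages of disjoint intervals. By i), there are real numbers $\theta_1,\ldots,\theta_{10n}$, none of them a value of $\rho$, such that the partition is determined by the signs of $\rho-\theta_l$ on the sets $I\cap I'$, $I\in m$, $I'\in m'$. Fix the cells on which $t$ and $t'$ vanish, in one of $2^n$ ways. Each sign is then either fixed or that of a nonzero linear form in at most $11n$ variables, namely the $\theta_l$ and the logarithms of the positive coefficients of $t$ and $t'$. There are $P\le10n^3/4$ forms, and $P$ hyperplanes cut $\R^{11n}$ into at most $(P+1)^{11n}\le n^{55n}$ regions. This gives at most $2^nn^{55n}\le n^{56n}$ partitions.\qed

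\subsection{Proof of Proposition~\ref{key}}\label{Pkey}
Dividing $N$, $M$, $c$ and the penalty by $b$, we may assume that $b=1\le c$. Set $\bar z=z+2\log\Sigma+\log5$ and $n=|m|+|m'|$. By {\bf A}, outside an event of probability at most $e^{-z}/5$, we have $h^2_m(N,\nu)\le c|m|+\Delta_m+\bar z$ for all $m$. This implies (\ref{key1}).

In case ii), apply {\bf A} to all the partitions counted in Lemma~\ref{level} iii). Outside an event of probability at most $e^{-z}/5$, for all $m,m'$,
\[
h^2_{\pi_{m,m'}}(N,\nu)\le10cn+56n\log n+\Delta_m+\Delta_{m'}+\bar z.
\]
By convexity, $n\log n\le|m|\log(2|m|)+|m'|\log(2|m'|)$, and (\ref{key2}) follows.

We now treat case i). Assumption {\bf B} does not make $M(I)$ concentrate, because most of $M(I)$ may lie where $s$ is very small. The values of $\check s_m$ may thus be too widely spread for a union bound. We shall replace them by less dispersed values, in a way that hardly alters the level partitions.

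Let $\sigma=\log s$, and note that $\nu$ and $\mu$ vanish on $\{s=0\}$. Put
\[
w(A)=\Big(\sqrt{N(A)}-\sqrt{\nu(A)}\Big)^2+\Big(\sqrt{\nu(A)}-\sqrt{\mu(A)}\Big)^2,\qquad W(\pi)=\sum_{A\in\pi}w(A).
\]
The function $w$ is subadditive on disjoint sets. By {\bf A} and {\bf B}, for deterministic $\pi$ and $x\ge0$,
\begin{equation}\label{W}
\P\big[W(\pi)>2c|\pi|+2x\big]\le2e^{-x}.
\end{equation}

\subsubsection*{Step 1: modified histograms}
For a cell $I$, let $\sigma_I$ be a median of $\sigma$ under the restriction of $\mu$ to $I$, with $\sigma_I=0$ if $\mu(I)=0$. Let $G_I\subset\R$ consist of $\sigma_I$ and the quantiles
\[
\inf\big\{x:\mu(I\cap\{\sigma\le x\})\ge k\big\},\qquad k\mbox{ an integer},\ 1\le k<\mu(I).
\]
We call the components of $\R\setminus G_I$ {\it gaps}. Then $|G_I|\le\mu(I)+1$, and $\mu(I\cap\{\sigma\in J\})\le1$ for each gap $J$. A real number is {\it remote} if its distance to $G_I$ exceeds $10$. In each gap that contains remote numbers, we fix one of them. All these objects are deterministic.

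Let $y_I\in[-\infty,+\infty)$ be the value of $\log\check s_m$ on $I\in m$. If $y_I$ is remote, let $y_I^*$ be the remote number fixed in its gap. Otherwise, and in particular if $y_I=-\infty$, let $y^*_I=y_I$. Set $t_m=\sum_{I\in m}e^{y^*_I}\ind_I$.

For $t\in S_m$, let $F_m(t)$ be the union of the sets $I\cap\{\sigma\in J\}$, where $I$ runs over the cells on which $\log t$ is remote and $J$ is the gap containing this value. Then $\mu(F_m(t))\le|m|$. If $y_I$ is remote and a real number lies outside its gap, an endpoint of the gap separates it from both $y_I$ and $y^*_I$. This gives the following property.

\smallskip\noindent
{\bf (P)} {\it At each point outside $F_m(t_m)$ where $s>0$, either $t_m=\check s_m$, or $\log(t_m/s)$ and $\log(\check s_m/s)$ have the same sign and both exceed $10$ in absolute value.}

\subsubsection*{Step 2: the number of possible values}
Let $m^\sharp$ be obtained by splitting each $I\in m$ according to whether $\sigma<\sigma_I$, $\sigma=\sigma_I$ or $\sigma>\sigma_I$. Let $w_I$ be the sum of $w$ over the pieces of $I$, and $\ell_I=\int_I(\sqrt s-\sqrt{\check s_m})^2dM$. We claim that for each integer $r\ge1$ there is a deterministic set $V_I(r)$ such that
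\begin{equation}\label{V}
|V_I(r)|\le Cr^2,\qquad\mbox{and}\qquad y^*_I\in V_I(r)\ \mbox{ whenever }\ \ell_I+w_I\le r.
\end{equation}
We put $-\infty$ in $V_I(r)$, and suppose that $y_I$ is finite and $\ell_I+w_I\le r$. Then $p_Iy_I$ is an integer and
\[
\big|p_I-\sqrt{\mu(I)}\big|\le1+\sqrt{2w(I)}\le3\sqrt r.
\]

If $\mu(I)\le36r$, then $p_I\le9\sqrt r$ and $|G_I|\le37r$. There are at most $|G_I|+1$ remote values of $y_I^*$ and, for each $p_I$, at most $|G_I|(20p_I+1)$ other values. This proves (\ref{V}) in this case.

If $\mu(I)>36r$, let $I'=I\cap\{\sigma\le\sigma_I\}$ when $y_I\ge\sigma_I$, and $I'=I\cap\{\sigma\ge\sigma_I\}$ otherwise. On $I'$ we have $|y_I-\sigma|\ge|y_I-\sigma_I|$, and
\[
\sqrt{\nu(I')}\ge\sqrt{\mu(I)/2}-\sqrt r\ge\sqrt{\mu(I)}/2.
\]
Since $|1-e^{u/2}|\ge\min(|u|,1)/3$,
\[
r\ge\ell_I\ge\int_{I'}\big(1-e^{(y_I-\sigma)/2}\big)^2d\nu\ge\frac{\mu(I)}{36}\min\big(|y_I-\sigma_I|,1\big)^2.
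\]
Hence $|y_I-\sigma_I|\le6\sqrt{r/\mu(I)}<1$, and $y_I^*=y_I$. As $p_I\le\frac32\sqrt{\mu(I)}$, the integer $p_Iy_I$ is within $9\sqrt r$ of $p_I\sigma_I$. This leaves at most $(6\sqrt r+1)(18\sqrt r+1)$ values, and (\ref{V}) is proved.

Let $Q_I$ be the mixture of the uniform distributions on the sets $V_I(r)$, with weights $1/(r(r+1))$. For $t=\sum_{I\in m}t_I\ind_I\in S_m$, set $L_m(t)=-\sum_I\log Q_I(\{\log t_I\})$. The set $T_m=\{L_m<+\infty\}$ is deterministic and countable, and $\sum_{t\in T_m}e^{-L_m(t)}=1$. Taking $r=\lfloor\ell_I+w_I\rfloor+1$ in (\ref{V}), we get, with $\eta=10^{-4}$,
\begin{equation}\label{code}
L_m(t_m)\le\sum_{I\in m}\big[C+4\log(1+\ell_I+w_I)\big]\le C|m|+\eta\big[\ell_m+W(m^\sharp)\big].
\end{equation}

\subsubsection*{Step 3: comparison of the level partitions}
For $(t,t')\in T_m\times T_{m'}$ define
\[
F=F_m(t)\cup F_{m'}(t'),\quad U=\{s>0,\ e^{-7}s\le t\le e^7s\}\setminus F,\quad F'=\X\setminus(F\cup U).
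\]
Let $\pi^\circ=\pi^\circ(m,m',t,t')$ consist of the nonempty sets among $F$, $F'$ and $A\cap U$, $A\in\pi(t,t')$. It is a deterministic function of $(m,m',t,t')$, and $|\pi^\circ|\le11n$.

Now take $t=t_m$ and $t'=t_{m'}$. By {\bf (P)}, $t=\check s_m$ on $U$. By {\bf (P)} for $m'$, at each point of $U$ either $t'=\check s_{m'}$, or $\log(t'/t)$ and $\log(\check s_{m'}/\check s_m)$ have the same sign and exceed $3$ in absolute value. In the latter case both values of $d^2$ exceed $1/2$, by (\ref{dform}) and $\cosh(3/2)>2$. Consequently $\pi_{m,m'}$ and $\pi(t,t')$ induce the same partition of $U$. Splitting each cell of $\pi_{m,m'}$ along $U$, and using $N(A)\le2\nu(A)+2w(A)$ for $A=F,F'$, we obtain
\[
h^2_{\pi_{m,m'}}(N,\nu)\le W(\pi^\circ)+(N+\nu)(F\cup F')\le3W(\pi^\circ)+3\nu(F)+3\nu(F').
\]
Here $\nu(F)\le2\mu(F)+2w(F)\le2n+2W(\pi^\circ)$. By {\bf (P)} again, $|\log(\check s_m/s)|>7$ on $F'\cap\{s>0\}$, so $\nu(F')\le(1-e^{-7/2})^{-2}\ell_m\le1.1\ell_m$. Therefore
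\begin{equation}\label{comp}
h^2_{\pi_{m,m'}}(N,\nu)\le9W(\pi^\circ)+6n+3.3\ell_m.
\end{equation}

\subsubsection*{Step 4: the union bound}
By (\ref{W}) and (\ref{kraft}), outside an event of probability at most $4e^{-z}/5$, for all $m,m'\in\M$ and $(t,t')\in T_m\times T_{m'}$,
\begin{align*}
W(m^\sharp)&\le6c|m|+2(\Delta_m+\bar z),\\
W\big(\pi^\circ(m,m',t,t')\big)&\le22cn+2\big[L_m(t)+L_{m'}(t')+\Delta_m+\Delta_{m'}+\bar z\big].
\end{align*}
Together with (\ref{code}) and (\ref{comp}), this gives
\[
h^2_{\pi_{m,m'}}(N,\nu)\le3.3\ell_m+18\eta(\ell_m+\ell_{m'})+C(cn+\Delta_m+\Delta_{m'}+\bar z).
\]
Since $\ell_{m'}\le2\ell_m+2H^2(\check s_m,\check s_{m'})$, $3.3+54\eta\le4$ and $36\eta\le1/128$, inequality (\ref{key2}) holds when $\kappa$ is large enough.\qed

\subsection{Proof of Theorem~\ref{cp}}\label{Pcp}
We check the assumptions of Theorem~\ref{main} by the method of mixtures; see Robbins (1970).

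\begin{lem}\label{mix}
Let $X,V$ be finite random measures such that
\[
\E\exp\Big[\int f\,d(X-V)-\int f^2dV\Big]\le1
\]
for all deterministic simple functions $f$ with $|f|\le1$. Then, for each partition $\pi$ and $z\ge0$, $\P[h_\pi^2(X,V)>c|\pi|+8z]\le e^{-z}$, where
\[
c=8\log\big(4j_*(j_*+1)\big),\qquad j_*=\log_2\Big(8\sqrt{\min(X(\X),V(\X))}+4\Big).
\]
If $V$ is deterministic, one may take $c=43$ instead.
\end{lem}

\begin{proof}
Fix $A\in\pi$, and write $x=X(A)$, $v=V(A)$, $g=(\sqrt x-\sqrt v)^2$. Suppose that $g>1$, and let $f_0=(\sqrt x-\sqrt v)/(\sqrt x+\sqrt v)$. There is a number $f=\pm2^{-j}$, $j\ge1$, such that $f=\theta f_0$ with $1/4<\theta\le1/2$. Since $f_0(x-v)=g$ and $f_0^2v\le g$,
\[
f(x-v)-f^2v\ge(\theta-\theta^2)g\ge3g/16.
\]
Moreover $\sqrt x+\sqrt v=2\sqrt{\min(x,v)}+\sqrt g\ge\max(1,\sqrt v)$, so that
\begin{equation}\label{j}
(1+\sqrt v)/\sqrt g\le2^j<8\sqrt{\min(x,v)}+4.
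\end{equation}
Let $P_A$ give mass $1/2$ to $0$ and $1/(4j(j+1))$ to each of $\pm2^{-j}$, $j\ge1$. Then
\[
Z_A:=\int e^{f(x-v)-f^2v}\,dP_A(f)\ge\frac{e^{g/8}}{4j_*(j_*+1)}.
\]
This also holds for $g\le1$, thanks to the mass at $0$. By Fubini's theorem $\E\prod_AZ_A\le1$, and Markov's inequality gives the first claim.

If $v$ is deterministic, let $j_0=\lfloor\log_2(1+\sqrt v)\rfloor$ and give $\pm2^{-j}$ the mass $2^{-|j-j_0|}/12$ instead. The total mass is at most $1$. For $g>1$, (\ref{j}) implies $2^{-|j-j_0|}\ge1/(8\sqrt g)$. As $\sqrt g\le2e^{g/16}$, we get $Z_A\ge e^{g/8}/192$ for all $g$. Finally $8\log192\le43$.
\end{proof}

For a compensated pair and a simple $f$, $\exp[\int f\,dN_t-\int(e^f-1)\,d\nu_t]$ is a nonnegative local martingale. Since $e^f-1\le f+f^2$ for $|f|\le1$, Lemma~\ref{mix} applies to $(N,\nu)$. So {\bf A} holds with $b=8$ and $c=C\log\log(16+N(\X))$, and part ii) follows from Theorem~\ref{main} ii).

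For part i), let $\nu^j=s\cdot M^j$ and $\mu^j=\E[N^j]$. The process $U_t=\int|f|\,d\nu^j_t$ is the continuous compensator of $V_t=\int|f|\,dN_t^j$. We use the classical inequality $\|U_\infty\|_p\le p\|V_\infty\|_p$; see Garsia (1973). It follows here, after stopping $U$ at a finite level, from H\"older's inequality and
\[
\E[U_\infty^p]=p\,\E\int U_t^{p-1}dV_t\le p\,\E[U_\infty^{p-1}V_\infty].
\]
Now $V_\infty\le k\|f\|_\infty$ and $V_\infty^2\le k\int f^2dN^j$. If $\|f\|_\infty\le1/(11k)$ and $Z$ is either $\int f\,dN^j$ or $\int f\,d\nu^j$, we therefore have $\E|Z|^p\le p^p11^{2-p}k\int f^2d\mu^j$ for $p\ge2$. Since $p^p\le e^pp!$,
\[
\log\E\big[e^{Z-\E Z}\big]\le\sum_{p\ge2}\frac{\E|Z|^p}{p!}\le\frac{e^2k}{1-e/11}\int f^2d\mu^j\le11k\int f^2d\mu^j.
\]
By independence, Lemma~\ref{mix} applies with $V=\mu/(11k)$ and with $X=N/(11k)$ or $X=\nu/(11k)$. Each of $h_\pi^2(N,\mu)$ and $h^2_\pi(\nu,\mu)$ is thus at most $11k(43|\pi|+8z)$ with probability at least $1-e^{-z}$. Using this with $z+\log2$, and the triangle inequality, we see that {\bf A} and {\bf B} hold with $b=c=2200k$. We conclude by Theorem~\ref{main} i).\qed

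\subsection{Proof of Theorem~\ref{lowcp}}\label{Plowcp}
Let $T=D/32$, and let $R_i(t)$ and $R'_j(t)$ be the numbers of events up to time $t$ in row $i$ and in column $j$. We expose a point only when its row and its column have the same count:
\[
Y_t(i,j)=\frac{\ind_{\{R_i(t-)=R'_j(t-)\}}}{|\{i':R_{i'}(t-)=R_i(t-)\}|}.
\]
For each $s$ this defines a Markov jump process with bounded rates. An event at $(i,j)$ increases two equal numbers $R_i$ and $R'_j$. The vectors $R(t)$ and $R'(t)$ therefore remain permutations of one another, and every row and column of $Y_t$ sums to $1$.

For $\theta\in(0,+\infty)^D$ let $s_\theta(i,j)=\theta_i$ and $s'_\theta(i,j)=\theta_j$. We take for $\Theta_1$ and $\Theta_2$ the sets of the $s_\theta$ and of the $s'_\theta$ with $\sum_i\theta_i\le D^3$. Under $s_\theta$, each $R_i$ has constant intensity $\theta_i$ and is thus a Poisson process. Hence $\nu(\X)=T\sum_i\theta_i\le D^4$ and
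\[
\E\big[H^2(s_\theta,\hat s_{m_1})\big]=\sum_i\E\Big[\big(\sqrt{R_i(T)}-\sqrt{T\theta_i}\big)^2\Big]\le D.
\]
The same holds for the columns, which proves i).

Let $\F_t$ be the $\sigma$-field generated by the trajectory up to time $t$. On $\F_t$, the likelihoods of $s_\theta$ and $s'_\theta$ with respect to $s\equiv1$ are
\[
\prod_i\theta_i^{R_i(t)}e^{-(\theta_i-1)t}\qquad\mbox{and}\qquad\prod_j\theta_j^{R'_j(t)}e^{-(\theta_j-1)t}.
\]
Give $\theta$ independent standard exponential coordinates. Since $R'(T)$ is a permutation of $R(T)$, the trajectory has the same marginal law in the two Bayesian models. We can thus build $\theta$, $\theta'$ and one trajectory on the same space, in such a way that the trajectory has intensity $s_\theta Y$ given $\theta$, and $s'_{\theta'}Y$ given $\theta'$. Set
\[
Z=H^2(s_\theta,s'_{\theta'})=\int_0^T\sum_{i,j}Y_t(i,j)\Big(\sqrt{\theta_i}-\sqrt{\theta'_j}\Big)^2dt.
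\]

Given $\F_t$, the $\theta_i$ are independent gamma variables with shapes $R_i(t)+1$ and rate $1+t$. If $\Gamma,\Gamma'$ are independent gamma variables with shape $a\ge1$ and rate $1$, then $\Gamma/(\Gamma+\Gamma')$ has the beta$(a,a)$ law and is independent of $\Gamma+\Gamma'$. Hence
\[
{\rm Var}\big(\sqrt\Gamma\big)=\frac12\E\Big[\big(\sqrt\Gamma-\sqrt{\Gamma'}\big)^2\Big]\ge\E\Big[\frac{(\Gamma-\Gamma')^2}{4(\Gamma+\Gamma')}\Big]=\frac a{2(2a+1)}\ge\frac16.
\]
Fix $t$, which is a.s.\ not a jump time, and group the rows according to their counts. A group $G$ is matched with $|G|$ columns, each pair having exposure $1/|G|$. Its contribution to the integrand of $Z$ is thus at least $\min_y\sum_{i\in G}(\sqrt{\theta_i}-y)^2$. The $\theta_i$, $i\in G$, are conditionally i.i.d., so the expectation of this minimum given $\F_t$ is at least $(|G|-1)/(6(1+t))$.

Let $g_t$ be the number of groups. Their counts are distinct nonnegative integers, so $g_t(g_t-1)/2\le N_t(\X)$. Since $\E[N_t(\X)]=Dt$, we get $\E[g_t]\le1+\sqrt{2DT}\le D/2$. It follows that
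\[
\E[Z]\ge\int_0^T\frac{D-\E[g_t]}{6(1+t)}\,dt\ge\frac D{12}\log(1+T).
\]

Finally let $S=\max(\sum_i\theta_i,\sum_j\theta'_j)$. Then $Z\le2TS$ and $\E[S^2]\le2D(D+1)$, so $\E[Z\ind_{\{S>D^3\}}]\le4T(D+1)/D^2\le1$. Since $Z\le2H^2(s_\theta,\hat s)+2H^2(s'_{\theta'},\hat s)$, the quantity $\E[Z\ind_{\{S\le D^3\}}]$ is at most four times the maximal risk of $\hat s$ on $\Theta_1\cup\Theta_2$. This proves ii).\qed

\subsection{Proof of Theorem~\ref{lowabs}}\label{Plowabs}
\subsubsection*{The experiments}
Give each row $i$ an address $u_i\in\{0,1\}^K$ and each column $j$ an address $v_j\in\{0,1\}^K$. A row is {\it active} if no earlier row has the same address, and likewise for columns. The {\it depth} of $(i,j)$ is the first index at which $u_i$ and $v_j$ differ. If $u_i=v_j$, the depth is $K+1$ and we call $(i,j)$ a {\it match}. Let
\[
\Lambda=D^2,\qquad q(x)=1+\sum_{l=1}^Kx_l\Lambda^{-l}\in[1,2],\qquad a_k=2^k\Lambda^{2k}/D.
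\]
The measure $M$ gives mass $a_k$ to a point of depth $k$ if it is a match or if its row and column are both active, and mass $0$ otherwise. Let $s_1(i,j)=q(u_i)$ and $s_2(i,j)=q(v_j)$. At depth $k\le K$ we have $\Lambda^{-k}/2\le|s_1-s_2|\le2\Lambda^{-k}$.

In the row experiment indexed by $u$, we take $s=s_1$, the $v_j$ are independent and uniform, and $N=[s_1+\epsilon(s_2-s_1)/2]\cdot M$ for an independent fair sign $\epsilon$. The column experiments, indexed by $v$, are defined symmetrically. All of them satisfy (\ref{fond}).

\subsubsection*{The risk}
Draw both $u$ and $v$ uniformly. A given address is used by some row with probability at least $1-1/e$, and independently by some column with the same probability. There are $D^22^{-k}$ ordered pairs of addresses that first differ at index $k$. Since $(\sqrt{s_1}-\sqrt{s_2})^2\ge(s_1-s_2)^2/8$,
\[
\E\big[H^2(s_1,s_2)\big]\ge(1-1/e)^2\sum_{k=1}^KD^22^{-k}\,\frac{a_k\Lambda^{-2k}}{32}=(1-1/e)^2\frac{DK}{32}.
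\]
When $\epsilon=1$, the row and column experiments produce the same data. Their average risks therefore add up to at least $\E[H^2(s_1,s_2)]/4$, and one of them is at least $DK/700$.

\subsubsection*{Verification of {\bf A}}
By symmetry we consider a row experiment. For $A\subset\X$, let $A^\circ$ be the set of points of $A$ with an active row. For $0\le l\le K$ set
\[
S_l(A)=2^{l-K}\big|\{\mbox{points of $A^\circ$ with depth}>l\}\big|.
\]
Let $Z_A=\max_lS_l(A)$ if $A^\circ$ contains no match, and $Z_A=0$ otherwise.

Suppose that $M(A)>0$. Let $k$ be the largest depth of a point of $A$ with positive mass, and $n_k$ the number of such points of depth $k$. Then $\nu(A)\ge n_ka_k$. The points of smaller depth contribute at most $D^2(2\Lambda)^{k-1}/D\le a_k\Lambda^{-k}$ to $|N(A)-\nu(A)|$. Those of depth $k$ contribute at most $n_ka_k\Lambda^{-k}$, and nothing if $k=K+1$. Hence $(N(A)-\nu(A))^2/\nu(A)$ is at most $2$ if $k=K+1$, and at most $4n_k2^k/D\le8S_{k-1}(A)\le8Z_A$ otherwise. For every partition $\pi$ we thus have
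\begin{equation}\label{ZA}
h^2_\pi(N,\nu)\le2|\pi|+8\sum_{A\in\pi}Z_A.
\end{equation}

We claim that, for $\pi'\subset\pi$ and positive numbers $x_A$,
\begin{equation}\label{orth}
\P\big[Z_A\ge x_A\mbox{ for all }A\in\pi'\big]\le\exp\Big(-\sum_{A\in\pi'}x_A\Big).
\end{equation}
Let $\F_l$ be generated by the first $l$ digits of all the $v_j$, and let $p_{j,l}(A)$ be the probability, given $\F_l$, that $A^\circ$ contains a match in column $j$. Active rows have distinct addresses, so $p_{j,l}$ is additive on disjoint sets and $\sum_jp_{j,l}(A)=S_l(A)$. The conditional probability that $A^\circ$ contains no match is $\Phi_l(A)=\prod_j(1-p_{j,l}(A))$, a martingale in $l$. Since $1-p-p'\le(1-p)e^{-p'}$, disjoint sets $U$ and $A$ satisfy
\[
\Phi_l(U\cup A)\le\Phi_l(U)e^{-S_l(A)}.
\]
Let $\pi_l$ be the set of the $A\in\pi'$ with $\max_{l'\le l}S_{l'}(A)\ge x_A$, let $U_l$ be their union, and set $\Psi_l=\Phi_l(U_l)\exp(\sum_{A\in\pi_l}x_A)$. The last inequality gives $\Psi_0\le1$ and $\Psi_{l+1}\le\Phi_{l+1}(U_l)\exp(\sum_{A\in\pi_l}x_A)$. So $\Psi$ is a nonnegative supermartingale. On the event in (\ref{orth}), $\Psi_K=\exp(\sum_{A\in\pi'}x_A)$, which proves the claim.

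Write $e^{Z_A/2}=1+\frac12\int_0^\infty e^{x/2}\ind_{\{Z_A\ge x\}}dx$ and expand the product over $A\in\pi$. Then (\ref{orth}) yields $\E\exp(\sum_AZ_A/2)\le2^{|\pi|}$. By Markov's inequality and (\ref{ZA}), $h^2_\pi(N,\nu)\le(2+16\log2)|\pi|+16z$ with probability at least $1-e^{-z}$. Thus {\bf A} holds with $b=c=16$.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

ANDERSEN, P.K., BORGAN, \O., GILL, R.D.\ and KEIDING, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer, New York.

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. {\it Probab.\ Theory Related Fields} {\bf 151}, 353--401. arXiv:0905.1486.

BARAUD, Y.\ and BIRG\'E, L. (2009). Estimating the intensity of a random measure by histogram type estimators. {\it Probab.\ Theory Related Fields} {\bf 143}, 239--284. arXiv:math/0608663.

BARAUD, Y., BIRG\'E, L.\ and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent.\ Math.} {\bf 207}, 425--517.

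BHATT, A., NAZER, B., ORDENTLICH, O.\ and POLYANSKIY, Y. (2021). Information-distilling quantizers. {\it IEEE Trans.\ Inform.\ Theory} {\bf 67}, 2472--2487.

BIRG\'E, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 42}, 273--325.

BIRG\'E, L. (2007). Model selection for Poisson processes. {\it IMS Lecture Notes Monogr.\ Ser.} {\bf 55}, 32--64.

CALLAHAN, P.B.\ and KOSARAJU, S.R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. {\it J.\ ACM} {\bf 42}, 67--90.

COMPTON, S.\ and LI, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

GARSIA, A.M. (1973). On a convex function inequality for martingales. {\it Ann.\ Probab.} {\bf 1}, 171--174.

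LAI, T.L.\ and WEI, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. {\it Ann.\ Statist.} {\bf 10}, 154--166.

LATTIMORE, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. {\it Proceedings of the 36th Conference on Learning Theory}.

PENSIA, A., JOG, V.\ and LOH, P.-L. (2022). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. {\it Ann.\ Math.\ Statist.} {\bf 41}, 1397--1409.

SART, M. (2014). Estimation of the transition density of a Markov chain. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 50}, 1028--1068.

SART, M. (2021). Estimating a density, a hazard rate, and a transition intensity via the $\rho$-estimation method. {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 57}, 195--249.

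YATRACOS, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann.\ Statist.} {\bf 13}, 768--774.
\par}

\end{document}
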